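\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\title{Can a Rival Make Thompson Sampling Collude Forever?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian Thompson sampler plays a repeated Prisoner's Dilemma with payoffs $T>R>P>S$. Defection pays more in every round, and the sampler never stops testing it. We show that its rival can nevertheless make it cooperate in all but $O(\log n)$ of the first $n$ rounds, almost surely. One deterministic strategy, which sees only past actions, does so in every Prisoner's Dilemma. The collusion requires recurring price wars, and we find their exact exponent. With
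\[
\kappa=\frac{R-P}{2(T-P)},
\]
it is enough for the rival to defect in a share $(\log n)^{-\kappa+o(1)}$ of the rounds. Against any rival whose share eventually stays below $(\log n)^{-\beta}$ for some $\beta>\kappa$, the sampler defects with frequency one. A variant of the strategy lets the rival take almost the whole surplus from cooperation.
\end{abstract}

\section{Introduction}
A firm that prices with a bandit algorithm treats its competitor as part of a fixed environment. \citet{XCG} study what happens when two such firms both use Thompson sampling. They prove convergence to the Nash equilibrium under a condition on the payoffs. For a Prisoner's Dilemma that violates the condition, they report simulated runs that end in collusion.

Two features of the algorithm drive their analysis. Every action is tried infinitely often, but an action that looks inferior is tried only about $\log n$ times in $n$ rounds. The first feature suggests that collusion cannot last, since a sampler whose rival almost always cooperates should discover that undercutting pays. The second leaves an opening, since the few experiments may all fall in the rare rounds in which the rival is also undercutting. A rival that profits from collusion would like to arrange this, but it must move without seeing the sampler's draw. We therefore ask:
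\begin{quote}
\centering\emph{Can a rival keep a Thompson sampler colluding forever,\\ and how many rounds of price war does it take?}
\end{quote}

\subsection{A Motivating Example}
In the Prisoner's Dilemma of \citet{XCG}, mutual cooperation pays $R=4$ and mutual defection pays $P=0.2$. A lone defector receives $T=5$ and a lone cooperator receives $S=0.1$.

Suppose that the sampler is cooperating and occasionally experiments. Tit-for-tat does nothing to discourage this. The experiment earns $5$, and the punishment arrives one round later, where it is charged to cooperation. A useful punishment must already be under way when the experiment occurs. So the rival should start a price war, continue it until the sampler has experimented many times, and only then return to cooperation. Most experiments then earn $0.2$.

The difficulty is that experiments become ever rarer, so the wars become ever longer. Each round of war also lowers the sampler's estimate of cooperation. It is unclear whether the wars can occupy a vanishing share of time, or even whether cooperation survives them. We show that both are possible. In this example the smallest sustainable share of war rounds is $(\log n)^{-19/48+o(1)}$. A greedier rival can earn any amount below $4+38/39\approx4.97$ per round, whereas against a no-regret learner it earns at most $0.2$.

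\subsection{Our Contributions}
\paragraph{Permanent Collusion with Probability One.}
Theorem~\ref{thm:upper} gives a strategy under which mutual cooperation has limiting frequency one, almost surely. The strategy needs no knowledge of the payoffs, the priors or the sampler's rewards.

\paragraph{The Exact Exponent of the Price Wars.}
Theorem~\ref{thm:lower} shows that this strategy attains the best exponent. The lower bound holds even for a rival that knows the game and observes the sampler's posterior.

\paragraph{The Value of Facing a Thompson Sampler.}
When $2R\ge T+S$, Corollary~\ref{cor:value} determines the rival's optimal long-run payoff. It is the best feasible payoff that leaves the sampler its Nash payoff.

\subsection{Literature Review}
Collusion between two learning algorithms has been studied for Q-learning \citep{CCDP,BM}, for UCB \citep{HMP} and for broader classes of bandit algorithms \citep{DPS}. The last three papers trace it to correlation between the players' actions, which biases the estimated value of undercutting. Our rival exploits the same bias. It has to create the correlation by itself, against an opponent that randomizes independently. The rule it uses is related to win-stay, lose-shift \citep{NS}, which switches action after each defection of the opponent.

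\citet{DSS} study optimal play against no-regret learners, and \citet{ACKRZ} show that such play leads to high prices in Bertrand games. This cannot happen in a Prisoner's Dilemma, where a no-regret learner defects with frequency one. The extortion strategies of \citet{PD} rely on an opponent that adapts to delayed retaliation, which a bandit learner does not model.

The closest work concerns attacks on bandit algorithms. In \citet{JLMZ} and \citet{Zuo}, the attacker changes a reward after seeing the chosen arm, and a cost of about $\sqrt{\log n}$ suffices against Thompson sampling. \citet{XKA} remove the need to see the arm, by corrupting an initial segment of a given horizon. The opening stages of our strategy borrow their idea of first depressing the estimates and then rewarding the target. All these attackers can make the target arm pay more than the others. Our rival cannot, because defection has the higher mean payoff whatever it does. It must also succeed over an infinite horizon. We show that the cost is then nearly linear.

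For stationary bandits, \citet{FG} and \citet{Han} describe the number of exploratory pulls of Thompson sampling. A recent preprint \citep{LL} describes the exploration probability in the Bernoulli case as a process with multiplicative jumps, a picture that we also use. The reciprocal of a choice probability appears in the regret analysis of \citet{AG}, and the exponential supermartingale in our lower bound is a version of the classical Cram\'er--Lundberg argument.

\section{Thompson Sampling against a Strategic Rival}
\subsection{Problem Formulation}
Two players simultaneously choose to defect (action 1) or cooperate (action 2) in rounds $n=1,2,\dots$. Their mean payoff matrices are
\[
A=\begin{pmatrix}P&T\\S&R\end{pmatrix},\qquad B=A^{\top},\qquad T>R>P>S.
\]
Player 1 is the Thompson sampler of \citet{XCG}. It observes its mean payoff plus independent $\mathcal N(0,1)$ noise. Each action has a normal prior with variance one and arbitrary mean. In each round, Player 1 draws once from each posterior and takes the action with the larger draw.

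Player 2 is the rival. A \emph{strategy} may use private randomness and everything that happened in earlier rounds, including Player 1's payoffs. Let $g_n=1$ if Player 2 defects in round $n$ and $g_n=0$ otherwise, and put $G_n=g_1+\dots+g_n$.

\subsection{Game Dynamics}
``Time $n$'' means the end of round $n$. Let $N_n-1$ and $M_n-1$ be the numbers of defections and cooperations of Player 1 up to time $n$. Its posteriors are $\mathcal N(x_n,1/N_n)$ for defection and $\mathcal N(y_n,1/M_n)$ for cooperation. Here $N_nx_n$ is the prior mean $x_0$ plus the total payoff from defections, and $M_ny_n$ is defined likewise. Put
\[
\Delta_n=y_n-x_n,\qquad m_n=\frac{N_nM_n}{N_n+M_n},\qquad z_n=\Delta_n\sqrt{m_n},\qquad p_n=\Phi(-z_n).
\]
Then $p_n$ is the probability that Player 1 defects in round $n+1$.

We build the process from independent uniform variables $U_n$ and standard normal variables $\xi_k,\zeta_k$. Player 1 defects in round $n+1$ if and only if $U_{n+1}<p_n$. Its $k$th defection has noise $\xi_k$, and its $k$th cooperation has noise $\zeta_k$. The $\sigma$-field $\F_n$ contains the first $n$ rounds, including $U_1,\dots,U_n$, and Player 2's private randomness. Thus $g_{n+1}$ is $\F_n$-measurable. Unless we say otherwise, ``a defection'' and ``a cooperation'' are actions of Player 1.

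\subsection{The Rival's Strategy}
The strategy has one parameter $q\in[0,1)$, and $q=0$ gives full collusion. At \emph{war}, Player 2 always defects. At \emph{peace}, it plays $g_n=\lfloor qn\rfloor-\lfloor q(n-1)\rfloor$. In peacetime, cooperation therefore gives Player 1 the average payoff
\[
v=(1-q)R+qS.
\]

Cut the positive integers into consecutive \emph{blocks}. The block that starts at $k$ consists of $\ell^3$ war indices followed by $\ell^2$ peace indices, where $\ell=\lceil\log(k+1)\rceil$. Under the \emph{counting rule}, Player 2 is at war in round $n+1$ if $N_n$ is a war index, and at peace otherwise. Peace indices have density zero, so almost all defections are met by a defection.

The counting rule maintains cooperation. To start it, Player 2 makes repeated attempts, as in Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{One attempt of Player 2, starting at time $n_0$ (initially $n_0=0$)}\label{alg}
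\begin{algorithmic}
\State Take the next term $\lambda$ of a fixed sequence in which every integer $\ge2$ occurs infinitely often.
\State Set $n_1=\lceil\exp(\exp(n_0^3))\rceil$ and $n_2=\lambda n_1$.
\State \textbf{Stage 1.} Cooperate through round $n_1$.
\State \textbf{Stage 2.} Defect until Player 1 cooperates in a round after $n_2$, but at most through round $3n_2$.
\State \textbf{Stage 3.} Cooperate through round $4n_2$.
\State \textbf{Stage 4.} Stay at peace until Player 1 next defects.
\State \textbf{Stage 5.} Follow the counting rule while $N_n\le\sqrt n$ and $|G_n/n-q|\le(\log N_n)^{-5}$.
\State As soon as either test fails, start a new attempt.
\end{algorithmic}
\end{algorithm}

\section{Main Results}
\subsection{Preliminary Results}
We first record some facts that hold against every rival. Part (d) is a quantitative form of the infinite exploration lemma of \citet{XCG}.

\begin{lemma}\label{lem:basic}
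Under any strategy of Player 2, the following hold almost surely.
\begin{enumerate}
\item[(a)] $\max_{l\le k}|\xi_1+\dots+\xi_l|=o(k^{2/3})$, and $|\xi_k|\le2\sqrt{\log k}$ for large $k$. The same holds for $\zeta$.
\item[(b)] For large $n$, Player 1's action in round $n+1$ had conditional probability at least $1/(n\log^2n)$. Hence a defection requires $z_n\le(1+o(1))\sqrt{2\log n}$, and a cooperation requires the same bound on $-z_n$.
\item[(c)] For rational $u\in(0,1)$, $\#\{s\le n:U_s<u\}=un+o(n^{2/3})$. For $\eta\in(0,2)$ and large $n$, at least $n^{\eta/3}$ times $s\in[n/2,n)$ satisfy $U_{s+1}<\Phi(-\sqrt{(2-\eta)\log n})$. The same holds for $1-U$.
\item[(d)] $\min(N_n,M_n)\ge c_0\log n$ for large $n$, where $c_0=(T-S)^{-2}$.
\end{enumerate}
\end{lemma}

\subsection{Main Results}
\begin{theorem}[Permanent collusion]\label{thm:upper}
Suppose that $v>P$ and that Player 2 uses Algorithm~\ref{alg}. Then, almost surely, $(x_n,y_n)\to(P,v)$,
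\[
\frac{N_n}{\log n}\to\frac{2}{(v-P)^2},
\qquad\text{and}\qquad
\Big|\frac{G_n}{n}-q\Big|\le(\log n)^{-\frac{v-P}{2(T-P)}+o(1)}.
\]
In particular, for $q=0$ mutual cooperation has limiting frequency one and $G_n\le n(\log n)^{-\kappa+o(1)}$, where $\kappa=(R-P)/(2(T-P))$.
\end{theorem}

The sampler's limiting beliefs and its rate of exploration are those of a stationary bandit with means $P$ and $v$. Its actual regret is linear.

\begin{theorem}[Price wars are necessary]\label{thm:lower}
Let $\beta>\kappa$, and let Player 2 use any strategy. Almost surely, if $G_n\le n(\log n)^{-\beta}$ for all large $n$, then $N_n/n\to1$.
\end{theorem}

Together, the theorems show that Algorithm~\ref{alg} with $q=0$ satisfies
\[
\limsup_{n\to\infty}\frac{\log(G_n/n)}{\log\log n}=-\kappa\quad\text{almost surely},
\]
and that no strategy sustains collusion with a smaller value on an event of positive probability. Theorem~\ref{thm:lower} also applies when Player 2 is a learning algorithm. For example, two Thompson samplers cannot settle on cooperation with only logarithmically many defections each.

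Raising $q$ shifts the surplus to the rival.

\begin{corollary}[The rival's value]\label{cor:value}
Suppose that $2R\ge T+S$, and put $V^*=R+(T-R)(R-P)/(R-S)$. Under any strategy, the limit superior of Player 2's average payoff is almost surely at most $V^*$. For every $\varepsilon>0$, there is a $q$ for which its average payoff under Algorithm~\ref{alg} converges almost surely to a limit above $V^*-\varepsilon$.
\end{corollary}

\section{Proof Sketch of Theorems \ref{thm:upper} and \ref{thm:lower}}
This section explains informally where $\kappa$ comes from. Complete proofs are in the appendices. Take $q=0$, and suppose that $N\asymp\log n$, that $\Delta\approx R-P$, and that a share $\varepsilon$ of past rounds were war rounds. The key quantity is $w\asymp N/(Mp)$, the ratio of the past frequency of defection to its current probability.

\paragraph{Step 1: A War Brings $w$ to Order One.}
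A punished defection raises $\log w$ by a constant on average. Each round of war also lowers $y$, which reduces $\log w$ by about $N/M$. The two effects balance at $w\asymp1$. Reaching this level takes about $n/\log n$ rounds, so the rival can afford about $\varepsilon\log n$ wars before $\varepsilon$ doubles.

\paragraph{Step 2: A Lasting Peace Needs $w$ of Order $1/\varepsilon$.}
At peace, $y$ recovers toward $R$, which raises $\log w$ by about $\varepsilon N/M$ per round. If $w\gg1/\varepsilon$, this recovery suppresses exploration before the next defection arrives. A long peace follows, and $\varepsilon$ falls. If $w\ll1/\varepsilon$, the recovery is negligible.

\paragraph{Step 3: Payoff Noise Bridges the Gap.}
Between these two levels, $\log w$ moves at peace like a random walk with one step per defection. The steps are normal, with mean $-\Delta(T-R+\Delta/2)$ and variance $\Delta^2$. Such a walk climbs by $\log(1/\varepsilon)$ with probability about $\varepsilon^{\theta^*}$, where
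\[
\theta^*=1+\frac{2(T-R)}{R-P}=\frac1\kappa-1.
\]
Collusion is thus sustainable when $\varepsilon^{1+\theta^*}\log n\gg1$, that is, when $\varepsilon\gg(\log n)^{-\kappa}$.

\section{Conclusion}
Infinite exploration does not protect Thompson sampling from collusion, because a rival can influence when the exploration happens. It does force the rival to keep fighting price wars, whose share decays only as a power of $\log n$.

Our results are asymptotic and concern two actions. We have not tried to shorten the opening stages of Algorithm~\ref{alg}, which are extremely long. The borderline case $\beta=\kappa$, the best rate for $q>0$, and games with many prices remain open.

\appendix
\section{Proof of Lemma \ref{lem:basic}}
Throughout the appendices, $c$ and $C$ are positive constants that may change from line to line. They depend only on the payoffs and on fixed parameters. In pathwise arguments, the meaning of ``large'' may depend on the path. We use the standard bounds
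\begin{equation}\label{eq:tail}
\Phi(-u)\asymp\frac{e^{-u^2/2}}{1+u},\qquad u\le-\frac{d}{du}\log\Phi(-u)\le u+1\qquad(u\ge0).
\end{equation}

Part (a) and the first claim in (c) are standard facts about independent variables. Part (b) holds because, by the Borel--Cantelli lemma, $\min(U_{n+1},1-U_{n+1})\ge1/(n\log^2n)$ for large $n$. The second count in (c) is binomial with mean $n^{\eta/2-o(1)}$, so Chernoff's bound and the Borel--Cantelli lemma apply.

For (d), note that $|z_n|\le|\Delta_n|\sqrt{\min(N_n,M_n)}$ and that $\Delta_n$ is bounded by (a). If either count stayed bounded, so would $z_n$, and (c) would force both actions to occur infinitely often. Both counts therefore diverge, and $\limsup|\Delta_n|\le T-S$. If $\min(N_n,M_n)<c_0\log n$ for a large $n$, then $|z_s|\le\sqrt{1.5\log n}$ on $[n/2,n)$. By (c), both counts are then at least $n^{1/6}$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:upper}}
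Put $f_s=v-y_s$ and $\Lambda=T-(v+P)/2$.

\paragraph{Periods and clocks.}
Let $\sigma_k$ be the first time at which $N=k$. \emph{Period} $k$ consists of the times $\sigma_k\le s<\sigma_{k+1}$. Its \emph{clock} is
\[
E_k=-\sum_{s=\sigma_k}^{\sigma_{k+1}-2}\log(1-p_s)-\log(1-U_{\sigma_{k+1}}).
\]
Condition on both noise sequences and on $U_1,\dots,U_{\sigma_k}$. Since Algorithm~\ref{alg} is deterministic, the values $p_s$ along the continuation with no defection are then fixed. A defection almost surely occurs, so $E_k$ is standard exponential. Hence the clocks are independent of each other and of the noise. Almost surely $E_k\le2\log k$ for large $k$, and
\begin{equation}\label{eq:clock}
\sum_{s=\sigma_k}^{\sigma_{k+1}-2}p_s\le E_k\le-\sum_{s=\sigma_k}^{\sigma_{k+1}-1}\log(1-p_s).
\end{equation}

\paragraph{Calm intervals.}
Fix $\Delta_0\in(0,v-P)$. An interval of times starting at some $\sigma_{k_0}$ is \emph{calm} if it lies in Stage 5 of one attempt, and at each of its times both tests are passed and $\Delta_s\ge\Delta_0$. We collect estimates that hold on a calm interval when $k_0$ is large.

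Since $N_s\le\sqrt s$, Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:fG}
f_s=(R-S)(G_s/s-q)+O(s^{-1/3}).
\end{equation}
Hence $|f_s|\le C(\log N_s)^{-5}$ and $\Delta_s\le v-P+o(1)$. A defection changes $\Delta$ by $o(1)$, so Lemma~\ref{lem:basic}(b), applied at time $\sigma_k-1$, gives $k\le C\log\sigma_k$. Thus $N_s\asymp\log s$, and $M_s\ge e^{ck}$ in period $k$. It follows that $z_s^2=N_s\Delta_s^2+o(1)$, and by \eqref{eq:tail},
\begin{equation}\label{eq:pY}
p_s\asymp\frac{N_s}{M_s}e^{-Y_s},\qquad\text{where}\quad Y_s=\tfrac12N_s\Delta_s^2+\tfrac32\log N_s-\log M_s.
\end{equation}
This also holds at time $\sigma_{k_0}-1$. For times $s\le s'$ in period $k$,
\begin{equation}\label{eq:y}
y_{s'}-\rho=(y_s-\rho)M_s/M_{s'}+O(k^{-10}),
\end{equation}
where $\rho=S$ at war and $\rho=v$ at peace.

Suppose that the defection ending period $k$ pays $r$, and let $y$ and $\Delta$ be the values just before it. It changes $N\Delta$ by $y-r$, and $|r|\le C\sqrt{\log k}$. Therefore
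\begin{equation}\label{eq:jump}
Y_{\sigma_{k+1}}-Y_{\sigma_{k+1}-1}=\Delta(y-r-\Delta/2)+O(\log k/k)=O(\sqrt{\log k}).
\end{equation}

Finally, let $s$ lie in period $k$ and put $J=\lceil M_s/(k\log k)\rceil$. By \eqref{eq:y}, on the times of period $k$ in $[s-J,s]$,
\begin{equation}\label{eq:short}
y\text{ varies by at most }C/(k\log k),\quad\text{and}\quad Y\text{ varies by at most }C/\log k.
\end{equation}
If $s-\sigma_k>J$, then \eqref{eq:clock}, \eqref{eq:pY} and \eqref{eq:short} give $2\log k\ge E_k\ge ce^{-Y_s}/\log k$. Hence
\begin{equation}\label{eq:long}
s-\sigma_k>J\quad\Longrightarrow\quad Y_s\ge-3\log\log k.
\end{equation}

We now state two lemmas, which are proved in Appendices~\ref{app:maintain} and~\ref{app:start}.

\begin{lemma}[Maintaining cooperation]\label{lem:maintain}
Let $0<a<\Delta_0/(\Delta_0+2\Lambda)$. Almost surely, the following hold for every calm interval with $k_0$ large.
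\begin{enumerate}
\item[(i)] If $Y_{\sigma_{k_0}}\ge-\log k_0$ and $f_{\sigma_{k_0}}\le k_0^{-a}$, then $f_s\le2N_s^{-a}$ throughout the interval.
\item[(ii)] If the interval is infinite, then $f_s\le2N_s^{-a}$ for all large $s$.
\end{enumerate}
\end{lemma}

Fix an integer $\lambda$ with $x^*:=P+(T-P)/\lambda<v$, and put $\eta=(v-x^*)/4$. An attempt that uses this $\lambda$ is \emph{successful} if, at time $4n_2$,
\[
\min(N,M)\ge n_2/2,\qquad x\le x^*+\eta,\qquad y\ge v-\eta.
\]

\begin{lemma}[Starting cooperation]\label{lem:start}
Almost surely, if there are infinitely many attempts, then infinitely many are successful.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Step 1: A late successful attempt never ends.}
Let $k=N_{4n_2}$, so $k\asymp n_2$, and let $k_0=k+1$. In Stage 4 we have $\Delta\ge2\eta-o(1)$ and $m\ge n_2/4$. By Lemma~\ref{lem:basic}(b), this stage ends at a time $\sigma_{k_0}\ge e^{cn_2}$. At $s=\sigma_{k_0}$ we have $|G_s-qs|\le4n_2+1$. So both tests are passed, and $f_s\le1/k_0$ by \eqref{eq:fG}.

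The derivation of \eqref{eq:pY}--\eqref{eq:long} applies to the last $J+1$ times of period $k$, because there Player 2 is at peace, $\Delta\asymp1$ and $N\asymp\log s$. This period is longer than $J$, so \eqref{eq:long} and \eqref{eq:jump} give $Y_{\sigma_{k_0}}\ge-\log k_0$.

Peace indices have density zero, so $x_s\le x^*+\eta+o(1)$ throughout Stage 5. While the tests are passed, $y_s=v+o(1)$, and hence $\Delta_s\ge2\eta$. Suppose that a test first fails at time $s+1$. Then $[\sigma_{k_0},s]$ is calm with $\Delta_0=2\eta$, so $n_2/2\le N_s\le C\log s$. Since round $4n_2$, Player 2 has defected whenever the peace rule prescribes it. With Lemma~\ref{lem:maintain}(i) and \eqref{eq:fG}, this gives, for some $a>0$,
\begin{equation}\label{eq:two}
-(4n_2+1)/s\le G_s/s-q\le CN_s^{-a}.
\end{equation}
Both tests are therefore passed at time $s+1$, a contradiction.

\emph{Step 2: The last attempt.}
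By Step 1 and Lemma~\ref{lem:start}, there are almost surely finitely many attempts. Stages 1--4 are finite, so the last attempt stays in Stage 5 forever. The counting rule gives $x_n\to P$, and \eqref{eq:fG} gives $y_n\to v$. For every $\Delta_0<v-P$ there is thus an infinite calm interval. By Lemma~\ref{lem:maintain}(ii), \eqref{eq:two} holds for large $s$ whenever $a<\Delta_0/(\Delta_0+2\Lambda)$. As $\Delta_0\uparrow v-P$, this bound on $a$ tends to $(v-P)/(2(T-P))$. Since $N_n\ge c_0\log n$, the estimate for $G_n$ follows.

Lemma~\ref{lem:basic}(b), applied to the last defection up to time $n$, gives $N_n(v-P)^2\le(2+o(1))\log n$. If $N_n(v-P)^2\le(2-2\eta')\log n$ for a fixed $\eta'\in(0,1)$ and a large $n$, then $z_s\le\sqrt{(2-\eta')\log n}$ on $[n/2,n)$. Lemma~\ref{lem:basic}(c) would give $N_n\ge n^{\eta'/3}$, which is impossible. This proves the limit for $N_n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:maintain}}\label{app:maintain}
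\emph{Step 1: One period does little damage.}
We claim that for $s\le s'$ in period $k$,
\begin{equation}\label{eq:damage}
(f_{s'})_+\le(f_s)_++C\log k/k.
\end{equation}
At peace this follows from \eqref{eq:y}. At war, \eqref{eq:y} gives $f_{\sigma_k}\le f_s+O(k^{-10})$, so we may take $s=\sigma_k$. Lemma~\ref{lem:basic}(b) and \eqref{eq:pY} give $Y_{\sigma_k-1}\le C\log k$, and then $Y_{\sigma_k}\le C\log k$ by \eqref{eq:jump}. Either \eqref{eq:short} proves the claim, or $Y_{s'}\ge-3\log\log k$ by \eqref{eq:long}. In the second case,
\[
\tfrac k2(\Delta_{\sigma_k}^2-\Delta_{s'}^2)\le Y_{\sigma_k}-Y_{s'}\le C\log k.
\]
Since $\Delta\ge\Delta_0$ and $x$ is constant in the period, \eqref{eq:damage} follows.

\emph{Step 2: Lucky blocks.}
Choose $a'>a$ with $2\Lambda a'/\Delta_0<1-a$. For the block starting at $k$, put $\nu=\lceil a'\log k/(\Lambda\Delta_0)\rceil$, which is less than $\ell^2$ for large $k$. Call the block \emph{lucky} if:
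\begin{enumerate}
\item[(L1)] for every $i\le\ell^3$, the $\xi_j$ of its last $i$ war indices sum to at most $i\Delta_0/4$;
\item[(L2)] the $\xi_j$ of its first $\nu$ peace indices sum to at most $-2\Lambda\nu$;
\item[(L3)] the clock of its $(\nu+1)$st peace index is at least $1$.
\end{enumerate}
These events are independent, within a block and across blocks. A Gaussian random walk with negative drift stays negative forever with positive probability, so (L1) has probability at least $c$. The probability of (L2) is $\Phi(-2\Lambda\sqrt\nu)=k^{-2\Lambda a'/\Delta_0+o(1)}$, and that of (L3) is $1/e$.

Put $D_k=\lceil k^{1-a}/\log^2k\rceil$. The interval $[k,k+D_k)$ contains $k^{1-a-o(1)}$ blocks, so the probability that none is lucky is at most $\exp(-k^c)$. Almost surely it contains a lucky block for all large $k$. Similarly, in every late block, each sum of consecutive $\xi_j$ is at most $\ell^{5/2}$ in absolute value, because the failure probabilities $C\ell^6e^{-\ell^2/4}$ are summable.

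\emph{Step 3: A lucky block restores $y$.}
Let $k\ge k_0$ be such that $Y_{\sigma_{k_0}}\ge-\log k$ and $\sigma_{k+D_k}$ lies in the calm interval. We claim that
\begin{equation}\label{eq:restore}
f_s\le k^{-a}\quad\text{for some }s\in[\sigma_k,\sigma_{k+D_k}].
\end{equation}
Suppose not. Take a lucky block in $[k,k+D_k)$, and let $i$ be its first peace index.

Let $\delta_j$ be the jump \eqref{eq:jump} at the end of period $j$, minus the term $C/\log j$ from \eqref{eq:short}. By \eqref{eq:short} and \eqref{eq:long},
$Y_{\sigma_{j+1}}\ge\min(Y_{\sigma_j},-3\log\log j)+\delta_j$. Iterating,
\begin{equation}\label{eq:lindley}
Y_{\sigma_i}\ge\min\Big\{Y_{\sigma_{k_0}}+\sum_{j=k_0}^{i-1}\delta_j,\ \ -3\log\log i+\min_{k_0\le j_0<i}\sum_{j=j_0}^{i-1}\delta_j\Big\}.
\end{equation}
Within one block, $y=v+O(\ell^{-5})$. Each defection moves $x$ by $O(\sqrt{\log j}/j)$, so $\Delta$ stays within $O(\ell^{-5})$ of a single value $\bar\Delta\in[\Delta_0,v-P+o(1)]$. The payoff in \eqref{eq:jump} is $P+\xi_j$ at war and at most $T+\xi_j$ at peace. Hence
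\begin{equation}\label{eq:delta}
\delta_j\ge\bar\Delta(\Delta_0/3-\xi_j)\ \text{ at war},\qquad
\delta_j\ge-\bar\Delta(\Lambda+o(1)+\xi_j)\ \text{ at peace}.
\end{equation}

Consider the sums in \eqref{eq:lindley}. If $j_0$ lies in the lucky block, the sum is nonnegative by (L1). The whole war part of that block contributes at least $c\log^3k$. Each earlier complete block contributes at least $c\ell^3-C\ell^{5/2}\ge0$, and an incomplete initial block contributes at least $-C\log^{5/2}k$. So every sum is nonnegative, and the sum starting at $k_0$ is at least $c\log^3k$. It follows that $Y_{\sigma_i}\ge-3\log\log i$.

Next let $s\le s'$ lie in one peace period of the lucky block, and write $\varrho=M_{s'}/M_s$. By \eqref{eq:y} and our supposition, $f_s/\varrho\ge k^{-a}/2$. Thus
\[
y_{s'}-y_s=(f_s/\varrho)(\varrho-1)+O(k^{-10})\ge\tfrac12k^{-a}\log\varrho-O(k^{-10}),
\]
and therefore
\begin{equation}\label{eq:rise}
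Y_{s'}-Y_s\ge ck^{1-a}\log(M_{s'}/M_s)-O(k^{-9}).
\end{equation}
Apply \eqref{eq:rise}, \eqref{eq:delta} and (L2) to the first $\nu$ peace periods. This gives
\[
Y_{\sigma_{i+\nu}}\ge-3\log\log i+\Delta_0(\Lambda-o(1))\nu-o(1)\ge(a'-o(1))\log k.
\]
Let $M^\circ=M_{\sigma_{i+\nu}}$. By \eqref{eq:pY} and \eqref{eq:rise}, the sum of $p_s$ over period $i+\nu$ is at most
\[
k^{1-a'+o(1)}\sum_{M\ge M^\circ}\frac1M\Big(\frac{M^\circ}{M}\Big)^{ck^{1-a}}\le k^{a-a'+o(1)}=o(1).
\]
By \eqref{eq:clock}, $E_{i+\nu}<1$. This contradicts (L3) and proves \eqref{eq:restore}.

\emph{Step 4: Conclusion.}
Given a time $s$ in the calm interval, let $j=N_s$ and $k=j-2D_j$. Then $k+D_k\le j$ and $k\sim j$. If $k\ge k_0$ and $Y_{\sigma_{k_0}}\ge-\log k$, then \eqref{eq:restore} and \eqref{eq:damage} give
\[
f_s\le k^{-a}+C(2D_j+1)\log k/k\le2j^{-a}.
\]
This proves (ii), and it proves (i) when $k\ge k_0$. If $k<k_0$ in (i), the same estimate applies starting from $f_{\sigma_{k_0}}\le k_0^{-a}$. \qed

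\subsection{Proof of Lemma \ref{lem:start}}\label{app:start}
Consider an attempt that uses the chosen $\lambda$ and has $n_0$ large. Write $n=n_2$ and $\pi_s=1-p_s$.

\emph{Step 1: The state at time $n$.}
Put $n'=\lceil\exp(n_0^2)\rceil$, so that $n'=o(\log n)$. From time $n'$ on, both counts are at least $c_0n_0^2$, and the first $n_0$ rounds have negligible weight. Thus $x_s=T+o(1)$ and $y_s=R+o(1)$ on $[n',n_1]$. There $p_s\ge1/2$, so Lemma~\ref{lem:basic}(c) gives $N_s\ge s/5$ on $[2n',n_1]$. By Lemma~\ref{lem:basic}(b), a cooperation following such a time $s$ requires $M_s\le C\log s$. Hence $M_{n_1}\le C\log n$.

In Stage 2, cooperation has mean payoff $S$, while $x_s\ge P-o(1)$. Once $M_s$ reaches a large enough multiple of $\log n$, we have $y_s\le(P+S)/2$ and $-z_s>2\sqrt{\log n}$, so no further cooperation occurs. Throughout Stage 2, therefore,
\begin{equation}\label{eq:stage2}
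M_s\asymp\log n,\qquad x_s-P=(x_{n_1}-P)\,n_1/s+O(n^{-1/3}).
\end{equation}
In particular $x_n=x^*+o(1)$.

Let the last cooperation up to time $n$ occur in round $s+1$. Since $M_n\ge c_0\log n$, we have $s>2n'$, and so $m_s\sim M_s$. Lemma~\ref{lem:basic}(b) gives $\sqrt{M_s}(x_s-y_s)\le(1+o(1))\sqrt{2\log n}$. Also $y_n=y_s+o(1)$ and $x_n\le x_s+o(1)$. Thus
\begin{equation}\label{eq:zn}
-z_n\le(1+o(1))\sqrt{2\log n}.
\end{equation}

\emph{Step 2: A favorable event.}
Number the cooperations after time $n$ by $i=0,1,\dots$, and let $\zeta'_i$ be their noises. Define their clocks $E'_i$ as before, with $\pi$ and $1-U$ in place of $p$ and $U$, starting the first clock at time $n$. Given $\F_n$, these are independent standard normal and exponential variables. For a small constant $\varepsilon_0$ chosen below, call the attempt \emph{favorable} if
\[
1\le E'_0\le2,\qquad E'_i\le\varepsilon_0i\ \ (i\ge1),\qquad \zeta'_0+\dots+\zeta'_i\ge-1-\eta i\ \ (i\ge0).
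\]
This event has a fixed positive conditional probability. Apply L\'evy's zero--one law to the event that some attempt after a given one is favorable. It shows that infinitely many attempts almost surely include infinitely many favorable ones. It remains to prove that a late favorable attempt is successful. The constants below do not depend on $\varepsilon_0$.

\emph{Step 3: The first cooperation.}
For times $n\le s\le s'\le3n$ before cooperation $0$, both $y$ and $M$ are constant, and \eqref{eq:stage2} gives
\begin{equation}\label{eq:zrise}
z_{s'}-z_s\ge c\sqrt{\log n}\,(s'-s)/n-n^{-1/4}.
\end{equation}
If cooperation $0$ did not occur by round $3n$, then \eqref{eq:zn} and \eqref{eq:zrise} would give $\pi_s\ge n^{-1+c}$ on $[2n,3n)$, and so $E'_0>2$. Hence it occurs in a round $s_0+1\le3n$. We claim that
\begin{equation}\label{eq:pi0}
\pi_{s_0}\ge c\log n/n.
\end{equation}
We may assume that $\pi_{s_0}\le\log n/n$. Then $\sqrt{\log n}\le-z_{s_0}\le2\sqrt{\log n}$. By \eqref{eq:tail} and \eqref{eq:zrise}, $\pi_s\le C\pi_{s_0}\exp(-c(s_0-s)\log n/n)$ on $[n,s_0]$. Summing gives $1\le E'_0\le C\pi_{s_0}n/\log n$, which proves \eqref{eq:pi0}.

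\emph{Step 4: Cooperation takes over.}
Put $u_s=M_s(x_s-y_s)/\sqrt{M_n}$. Then $-z_s\le(u_s)_+$ for $s\ge n$, and $u_{s_0}=-z_{s_0}+O(n^{-1/2})=O(\sqrt{\log n})$. Consider a time $s\in(s_0,s_0+n/\log n]$ by which exactly the cooperations $0,\dots,i$ have occurred. We have $x_s\le x_{s_0}+C/\log n\le R-3\eta$, and cooperations $1,\dots,i$ have mean payoff $R$. Therefore
\[
M_s(x_s-y_s)=M_n(x_s-y_{s_0})+(i+1)x_s-S-iR-\sum_{j\le i}\zeta'_j\le M_n(x_{s_0}-y_{s_0})+C-\eta i.
\]
So $u_s\le\bar u:=u_{s_0}+(C-\eta i)/\sqrt{M_n}$. If $\bar u\le\sqrt{\log n}$, then $\pi_s\ge n^{-2/3}$. Otherwise \eqref{eq:tail} and $M_n\asymp\log n$ give $\Phi(-\bar u)\ge ce^{ci}\pi_{s_0}$. With \eqref{eq:pi0}, in both cases
\[
\pi_s\ge\pi^{(i)}:=\min\{n^{-2/3},\,ce^{ci}\log n/n\}.
\]
Within this window, the wait for cooperation $i+1$ is thus at most $1+\varepsilon_0(i+1)/\pi^{(i)}$ rounds. The sum of these bounds over $i\le\log^2n$ is at most
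\[
C\varepsilon_0n/\log n+O(n^{2/3}\log^4n)<n/(2\log n),
\]
provided that $\varepsilon_0$ is small.

Hence $\lfloor\log^2n\rfloor$ cooperations occur in Stage 3 by some time $s_1\le s_0+n/\log n$. Since $M_n=O(\log n)$, we have $y_s=R+o(1)$ on $[s_1,4n]$. Also $x_{s_1}\le x^*+o(1)$. Until the next defection, $z_s\ge c\log n$ on this interval, so Lemma~\ref{lem:basic}(b) excludes such a defection through round $4n$. Thus $M_{4n}\ge n/2$, while $N_{4n}\ge N_n\ge n/2$. The attempt is successful. \qed

\section{Proof of Theorem \ref{thm:lower}}
Recall that $\theta^*=1+2(T-R)/(R-P)$ and $\kappa=1/(1+\theta^*)<1/2$. Choose
\[
\kappa<\gamma<\beta'<\min(\beta,1/2),\qquad\text{and then}\quad\theta\in(1,\theta^*)\ \text{ with }\ \gamma(1+\theta)>1.
\]
Put $\varepsilon_n=(\log n)^{-\beta'}$ and $\mu_n=(N_nx_n+M_ny_n)/(n+2)$. Call a time $n$ \emph{regular} if
\[
G_n\le n\varepsilon_n,\quad c_0\log n\le N_n\le n\varepsilon_n,\quad|\mu_n-R|\le\varepsilon_n,\quad P-N_n^{-1/3}\le x_n\le T+N_n^{-1/3}.
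\]
We often omit the time index, and we write $g$ for Player 2's next action. Put $b=N/M$ and $h=(1+z_+)/\sqrt m$. Since $y=\mu+b(\mu-x)$, the following hold uniformly over regular states as $n\to\infty$:
\begin{equation}\label{eq:reg}
b\le2\varepsilon,\qquad m\sim N\to\infty,\qquad-C\le\Delta\le R-P+o(1),\qquad h\le C,\qquad1/m=o(h).
\end{equation}

For $\alpha=0,1,2$, let $F_\alpha(z)=\frac12z_+^2+\frac\alpha2\log(1+z_+^2)$. By \eqref{eq:tail}, $p\asymp e^{-F_1(z)}$ for all real $z$. We use three potentials:
\begin{equation}\label{eq:pot}
V=\sqrt N\,e^{F_0(z)}\asymp\frac1{ph},\qquad
w=\frac NM\,e^{F_1(z)}\asymp\frac bp,\qquad
Q=\frac{\sqrt N}{M}\,e^{F_2(z)}\asymp\frac{bh}{p}.
\end{equation}
The next lemma, proved in Appendix~\ref{app:step}, controls all three.

\begin{lemma}[One round]\label{lem:step}
Let $X$ be $V$, $w$ or $Q$. At large regular times $n$, there is an $\F_{n+1}$-measurable variable $d\ge\log(X_{n+1}/X_n)$ such that, for $\vartheta\in\{1,\theta\}$,
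\begin{align}
\E[d^2e^{\vartheta|d|}\mid\F_n]&\le C(p+b^2)h^2,\label{eq:second}\\
\E[e^{\vartheta d}-1\mid\F_n]&\le Cbh\varepsilon+
\begin{cases}
-cph&\text{if }z\ge1,\ g=0,\\
(Cp-cb)h&\text{if }z\ge1,\ g=1,\\
Cph&\text{if }z<1.
\end{cases}\label{eq:first}
\end{align}
\end{lemma}

Since $w\asymp b/p$ and $b\to0$, we can fix a constant $K$ such that, at large regular times,
\begin{equation}\label{eq:K}
w\ge K\quad\Longrightarrow\quad z\ge1,\quad p\le b,\quad\text{and}\quad\E[e^{\vartheta d}-1\mid\F_n]\le-cbh\ \text{ if }g=1.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $\bar G_n=n(\log n)^{-\beta}$. Let $\Omega'$ be the event that $G_n\le\bar G_n$ for all large $n$ but $N_n/n\not\to1$. We show that $\PR(\Omega')=0$.

\emph{Step 1: On $\Omega'$, all large times are regular.}
Let $C_1=2(T-P)/(T-R)$. We have $x_s\ge T-(T-P)G_s/N_s-o(1)$ and $y_s\le R+o(1)$. Since $m_s\to\infty$, it follows that $p_s\to1$ along the times at which $N_s\ge C_1\bar G_s$.

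Suppose that $N_n\ge2C_1\bar G_n$ at a large time $n$. If $N\ge C_1\bar G$ throughout $[n,s)$, then Lemma~\ref{lem:basic}(c) gives
\[
N_s\ge2C_1\bar G_n+(s-n)/2-s^{2/3}\ge2C_1\bar G_s-s^{2/3}\ge C_1\bar G_s.
\]
By induction this holds forever, so $p_s\to1$ and $N_s/s\to1$. On $\Omega'$ we must therefore have $N_n<2C_1\bar G_n$ for large $n$. Since $\bar G_n=o(n\varepsilon_n)$, regularity follows from Lemma~\ref{lem:basic}(a) and (d).

\emph{Step 2: On $\Omega'$, $w_n<K$ infinitely often.}
We use the martingale strong law in the following form. If $X_{s+1}$ is $\F_{s+1}$-measurable with $\E[X_{s+1}^2\mid\F_s]\le Cp_s$, and $\sum p_s=\infty$, then
\[
\sum_{s<n}\big(X_{s+1}-\E[X_{s+1}\mid\F_s]\big)=o\Big(\sum_{s<n}p_s\Big)\quad\text{almost surely}.
\]
Here $\sum p_s=\infty$ because $N_n\to\infty$. In particular $N_n\sim\sum_{s<n}p_s$, and the number of mutual defections is $\sum_{s<n}p_sg_{s+1}+o(N_n)$.

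Take $d$ from Lemma~\ref{lem:step} for the potential $Q$. Put $X_{s+1}=-d/Q_s$ at large regular times $s$ with $w_s\ge K$, and $X_{s+1}=0$ otherwise. At the former times, $1/Q_{s+1}-1/Q_s\ge X_{s+1}$. Since $d\le e^d-1$, \eqref{eq:pot}--\eqref{eq:K} give
\[
\E[X_{s+1}\mid\F_s]\ge cp_sg_{s+1}-Cp_s\varepsilon_s,\qquad
\E[X_{s+1}^2\mid\F_s]\le C\frac{p_s^2}{b_s^2}(p_s+b_s^2)\le Cp_s.
\]
Suppose that all large times are regular and have $w\ge K$. Then $\sum_{s<n}X_{s+1}\le1/Q_n+O(1)=O(\sqrt{N_n})$. The strong law gives $\sum_{s<n}p_sg_{s+1}=o(N_n)$. So all but $o(N_n)$ defections meet cooperation, and $x_n\to T$. This contradicts $z_n\ge1$.

\emph{Step 3: From $w<K$, the potential $w$ is unlikely to climb far.}
Let $n$ be a large regular time with $w_n<K$, and condition on $\F_n$. Put $W=(\log n)^\gamma$ and $n^+=n+\lceil n/W\rceil$, so that $W\varepsilon_n\to0$. Let $\tau$ be the first time $s>n$ at which $s$ is not regular, or $w_s>W$, or $s=n^+$.

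Put $L=\log(w/K)$. Let $\chi(u)=e^{\theta u}-1-\theta u$ for $u\ge0$, and $\chi(u)=0$ for $u<0$. Take $d$ for the potential $w$. Since $\chi$ is nondecreasing, $\chi(L_{s+1})\le\chi(L_s+d)$. Consider a time $s\in[n,\tau)$. If $L\ge0$, then
\[
\chi(L+d)-\chi(L)\le(e^{\theta L}-1)(e^{\theta d}-1)+(e^{\theta d}-1-\theta d).
\]
The first term has nonpositive conditional mean. For $g=1$ this is \eqref{eq:K}. For $g=0$ it follows from \eqref{eq:first}, because $b\varepsilon\le CpW\varepsilon_n=o(p)$. By \eqref{eq:second} and $p\le b$, the second term has mean at most $Cbh^2$.

If $L<0$, then $\chi(L+d)\le Ce^Ld^2e^{\theta|d|}$, and $e^L\le\min(1,Cb/p)$. By \eqref{eq:second}, the mean is again at most $Cbh^2$.

Since $e^{z_+^2/2}\le WM$, we have $bh^2\le C\log n/n$. Summing from $\chi(L_n)=0$ gives $\E\chi(L_\tau)\le C\log n/W$. Hence
\begin{equation}\label{eq:noclimb}
\PR(w_\tau>W\mid\F_n)\le\frac{C\log n}{W^{1+\theta}}\to0.
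\end{equation}

\emph{Step 4: Without such a climb, regularity is lost.}
Apply \eqref{eq:first} to $V$ with $\vartheta=1$. For $s\in[n,\tau)$ we have $Vbh\varepsilon\le CW\varepsilon_n=o(1)$. Also $z<1$ implies $p\ge\Phi(-1)$. Therefore
\[
\E[V_{s+1}-V_s\mid\F_s]\le-c+C(g_{s+1}+p_s).
\]
Now $V\ge0$ and the time $\tau-1$ is regular, so
\[
c\,\E[\tau-n]\le V_n+C\,\E[G_\tau+N_\tau]\le V_n+Cn\varepsilon_n.
\]
Moreover $V_n\asymp w_n/(b_nh_n)\le Cn/\sqrt{N_n}\le Cn\varepsilon_n$, because $\beta'<1/2$. Markov's inequality gives $\PR(\tau=n^+\mid\F_n)\le CW\varepsilon_n\to0$. With \eqref{eq:noclimb}, this shows that $\tau$ is irregular with conditional probability at least $1/2$.

Let $\Omega_k$ be the event that all times from $k$ on are regular. We have shown that $\PR(\Omega_k\mid\F_n)\le1/2$ at every large regular time $n\ge k$ with $w_n<K$. By Step 2, this happens infinitely often on $\Omega'$. By L\'evy's zero--one law, $\PR(\Omega_k\mid\F_n)\to1$ almost surely on $\Omega_k$. Hence $\PR(\Omega'\cap\Omega_k)=0$ for every $k$, and Step 1 gives $\PR(\Omega')=0$.
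\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
Let $t=n+2$ and $H=m\Delta=N(\mu-x)=M(y-\mu)$. Primes denote values at time $n+1$, and $r$ is the payoff received in that round. Direct computation gives
\begin{align*}
\text{after a defection:}\quad&H'-H=\frac{M(\mu-r)}{t+1},&m'-m&=\frac{M^2}{t(t+1)};\\
\text{after a cooperation:}\quad&H'-H=\frac{N(r-\mu)}{t+1},&m'-m&=\frac{N^2}{t(t+1)}.
\end{align*}
Since $z=H/\sqrt m$, we also have $\sqrt{m'}(z'-z)=H'-H-\Delta\sqrt m(\sqrt{m'}-\sqrt m)$.

Let $(r_1,r_2)=(T,R)$ if $g=0$, and $(r_1,r_2)=(P,S)$ if $g=1$. Let $\xi$ be the noise in this round. By \eqref{eq:reg},
\begin{equation}\label{eq:dz}
\sqrt m\,(z'-z)=
\begin{cases}
R-r_1-\Delta/2+o(1)-(1+o(1))\xi&\text{after a defection},\\
b\,[\,r_2-R+O(\varepsilon)+(1+o(1))\xi\,]&\text{after a cooperation}.
\end{cases}
\end{equation}
The error terms are uniform and do not depend on $\xi$.

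Each $F_\alpha$ has a Lipschitz derivative. The logarithm of the prefactor in \eqref{eq:pot} rises by at most $1/m$ after a defection, and it does not rise after a cooperation. So we may take
\[
d=F_\alpha'(z)(z'-z)+C(z'-z)^2+m^{-1}\mathbf 1\{\text{defection}\}.
\]
Put $\Gamma=F'_\alpha(z)/\sqrt m$. Then $0\le\Gamma\le3h$. For $z\ge1$, we have $\Gamma\ge h/2$ and $\Gamma=\Delta+o(1)$.

After a defection, $|d|\le Ch(1+|\xi|)+C(1+\xi^2)/m$. After a cooperation, $|d|$ is at most $b$ times this bound. Since $h\le C$, $1/m=o(h)$ and $m\to\infty$, \eqref{eq:second} follows.

Given a cooperation, these bounds, \eqref{eq:dz} and $e^u-1\le u+u^2e^{|u|}$ show that $e^{\vartheta d}-1$ has mean at most
\[
\vartheta b\Gamma(r_2-R)+Cbh\varepsilon.
\]
The first term is never positive. When $z\ge1$ and $g=1$, it is at most $-cbh$, and cooperation has probability at least $1/2$.

Given a defection, the mean of $e^{\vartheta d}-1$ is always at most $Ch$. Suppose in addition that $z\ge1$ and $g=0$. For $s<1/2$ we have $\E e^{u\xi+s\xi^2}=(1-2s)^{-1/2}e^{u^2/(2-4s)}$. With \eqref{eq:dz}, this gives
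\[
\log\E[e^{\vartheta d}\mid\F_n,\text{defection}]\le-\vartheta\Gamma\Big(T-R-\frac{(\vartheta-1)\Delta}{2}-o(1)\Big)+\frac Cm\le-ch.
\]
The last inequality uses $\Delta\le R-P+o(1)$ and $1\le\vartheta<\theta^*$. As $h\le C$, the mean of $e^{\vartheta d}-1$ is then at most $-ch$. Weighting the two actions by $p$ and $1-p$ proves \eqref{eq:first}. \qed

\section{Proof of Corollary \ref{cor:value}}
The condition $v>P$ means $q<(R-P)/(R-S)$. By Theorem~\ref{thm:upper}, Player 2's average payoff under Algorithm~\ref{alg} tends to $R+q(T-R)$. This can be made arbitrarily close to $V^*$.

For the upper bound, we first show that Player 1 averages at least $P-o(1)$ against any rival. By Lemma~\ref{lem:basic}, $x_n\ge P-o(1)$. Fix $\eta>0$. Along the times with $y_s<P-\eta$ we have $p_s\to1$. By Lemma~\ref{lem:basic}(c), only $o(n)$ of the first $n$ rounds are cooperations that follow such a time. Let $s$ be the last time up to $n$ with $y_s\ge P-\eta$, or $s=0$ if there is none. Then $M_n-M_s=o(n)$, and so $M_n(y_n-P+\eta)\ge-o(n)$. Since $\eta$ is arbitrary, the claim follows.

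When $2R\ge T+S$, each of the four pairs $(u_1,u_2)$ of mean payoffs satisfies
\[
(T-R)(u_1-R)+(R-S)(u_2-R)\le0.
\]
Averaging over rounds and using the claim bounds Player 2's average payoff by $V^*+o(1)$. \qed

\end{document}
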